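\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\C{\mathbb{C}}
\def\Lag{\mathcal{L}}
\def\B{\mathcal{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\Zs{Z_\star}
\def\Ms{M_\star}
\def\dP{\mathrm{dist}_P}
\def\dQ{\mathrm{dist}_Q}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Complex Orthogonal Alignment for Symmetric Hankel Factorization:
Exact Distances and a Sharp Complexity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor of a rank-$r$ complex symmetric matrix $\Ms=\Zs\Zs^T$ is determined
only up to the noncompact complex orthogonal group. In their analysis of
symmetric Hankel factorization, Li, Cui and Zhang replaced the resulting
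Procrustes distance $\dQ$ by a relaxation $\dP$ over invertible matrices, and
compared the two asymptotically. We ask what the relaxation loses, and whether
either distance can be computed. A matrix coincidence theorem shows that it
loses nothing in the spectral norm, and that in the Frobenius norm
$\dQ\le\dP\le\sqrt2\,\dQ$ everywhere, with optimal constants. We then locate a
threshold. If the optimal residual has spectral norm at most
$\sigma_r(\Ms)^{1/2}$, then $\dP=\sqrt2\,\dQ$ exactly, and a convex program
computes this value in polynomial time, however ill conditioned $\Ms$ and the
alignment are. If the bound is enlarged by any factor greater than one, the
identity can fail and both distances become NP-hard to compute. In particular,
computing the distance to the nearest complex orthogonal matrix is NP-hard.
\end{abstract}

\section{Introduction}
This paper concerns the error of a factor in complex symmetric low-rank
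factorization. Such factorizations arise in spectral compressed sensing. A sum of
$r$ complex sinusoids lifts to a square Hankel matrix $\Ms\in\C^{n\times n}$ of
rank $r$ \cite{Chen2014,Cai2018}, and since $\Ms=\Ms^T$ we can write
\[
\Ms=\Zs\Zs^T,\qquad \Zs\in\C^{n\times r}.
\]
The SHGD method of Li, Cui and Zhang \cite{Li2024} recovers the signal by
projected gradient descent on this single factor.

The matrix $\Zs Q$ is an equally good factor whenever $Q\in\C^{r\times r}$ is
\emph{complex orthogonal}, that is, $QQ^T=I$. Two error measures for an estimate
$Z$ are defined in \cite{Li2024}:
\begin{align}
\dQ(Z,\Zs)&=\inf_{QQ^T=I}\|Z-\Zs Q\|_F,\label{eq:dQ}\\
\dP(Z,\Zs)&=\inf_{P\text{ invertible}}
\sqrt{\|Z-\Zs P\|_F^2+\|Z-\Zs P^{-T}\|_F^2}.\label{eq:dP}
\end{align}
The first is the distance to the set of correct factors. The second is a
relaxation, in which the convergence theorem for SHGD is stated. Taking $P=Q$
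gives $\dP\le\sqrt2\,\dQ$, and \cite[Lemma~1]{Li2024} adds that the two sides
agree asymptotically as $\dP\to0$.

\subsection{Motivation and Contributions}
The inequality $\dP\le\sqrt2\,\dQ$ does not convert a guarantee in $\dP$ into a
guarantee in $\dQ$, and an asymptotic comparison says nothing about a given
iterate. Moreover, one singular value decomposition solves the Procrustes problem
over the real orthogonal or unitary group \cite{Schonemann1966}, whereas
\cite{Li2024} reports no closed form for \eqref{eq:dQ}. This leads to our
question.

\begin{quote}
How much is lost by relaxing complex orthogonal alignment to invertible
alignment, and when can the optimal alignment be computed?
\end{quote}

Write $\sigma_r=\sigma_r(\Ms)$. Our answer has three parts.

\noindent\textbf{1)} If two factors $L,R$ of a symmetric matrix $LR^T$ lie in a
matrix ball, then that ball contains a $Y$ with $YY^T=LR^T$. Hence the relaxation
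is always exact in the spectral norm, and $\dQ\le\dP\le\sqrt2\,\dQ$ for every
$Z$. Both constants are optimal.

\noindent\textbf{2)} A stationary alignment whose residuals have spectral norm
below $\sqrt{\sigma_r}$ is the unique global minimizer of both problems. In
particular, $\dP=\sqrt2\,\dQ$ on the whole tube of radius $\sqrt{\sigma_r}$
around the set of correct factors, although this set is unbounded for $r\ge2$.
The radius is optimal for every $\Ms$.

\noindent\textbf{3)} The same spectral bound is a computational threshold. Both
distances can be computed in polynomial time when the optimal residuals are at
most $\sqrt{\sigma_r}$. For every $\delta>0$, both are NP-hard under the bound
$(1+\delta)\sqrt{\sigma_r}$, already for $\Zs=I$.

\subsection{Related work}
Alignment by invertible matrices was used by Ma, Li and Chi \cite{Ma2021} to
analyze gradient descent without balancing. A weighted version underlies the
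analysis of ScaledGD by Tong, Ma and Chi \cite{Tong2021}. These papers, like
\cite{Li2024}, give local conditions for an optimal alignment to exist, together
with a necessary first-order condition. We show when that condition is
sufficient, and our argument covers their metrics as well
(Remark~\ref{rmk:asym}). The recent Hankel--Toeplitz method of \cite{HTGD2026}
has only a real orthogonal ambiguity, so the present question does not arise
there.

Baaijens and Draisma \cite{Baaijens2015} count the critical points of the
distance to several matrix groups. Cifuentes, Agarwal, Parrilo and Thomas
\cite{Cifuentes2022} prove that the Lagrangian relaxation of a nearest point
problem on a quadratic variety is exact near each regular point. For the present
varieties we obtain the optimal radius, uniformly over all points, together with
a criterion in the spectral norm. Shu \cite{Shu2026} recently proved that the
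unbalanced Procrustes problem is NP-hard. That problem is posed on a compact
Stiefel manifold, where the plain nearest point problem is easy. We are not aware
of an earlier hardness result for \eqref{eq:dQ} or \eqref{eq:dP}.

We borrow several ideas. Dualizing both $QQ^T=I$ and the redundant equation
$Q^TQ=I$ is due, for real orthogonal matrices, to Anstreicher and Wolkowicz
\cite{Anstreicher2000}. The Schur multiplier in Appendix~\ref{apd:split} is the
one behind the matrix arithmetic--geometric mean inequality \cite{Bhatia1993}.
The scalar case of Theorem~\ref{thm:global} is the Grace--Walsh--Szeg\H{o}
coincidence theorem for the product of two points of a disc \cite{Rahman2002}.
Lemma~\ref{lem:accretive} compares a Hermitian form with a complex symmetric
form, a subject studied in general in \cite{Bernhardsson1998}.

\noindent\textbf{Notations.}
The symbols $A^T$, $A^H$, $\bar A$ and $A^\dagger$ stand for the transpose,
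conjugate transpose, conjugate and pseudoinverse. The spectral, Frobenius and
nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. We put
$\la A,B\ra=\mathrm{tr}(A^HB)$ and $[A,B]=AB-BA$, and $\succeq$ is the
semidefinite order. A square matrix $A$ is \emph{accretive} if $A+A^H\succeq0$.
The arguments of $\dP$ and $\dQ$ are omitted when they are $(Z,\Zs)$.

\section{Problem formulation}\label{sec:form}
Let $\Ms$ be any complex symmetric matrix of rank $r\ge1$. It need not be Hankel.
Let $\Ms=U_\star\Sigma_\star U_\star^T$ be its compact Takagi factorization
\cite{Horn2012}, with nonincreasing singular values, and set
$\Zs=U_\star\Sigma_\star^{1/2}$.

Suppose that $L,R\in\C^{n\times r}$ satisfy $LR^T=\Ms$. Both have the same range
as $\Ms$, so $L=\Zs P$ and $R=\Zs S$ with $PS^T=I$. Therefore
\begin{equation}\label{eq:fibers}
\begin{aligned}
\{(\Zs P,\Zs P^{-T}):P\text{ invertible}\}&=\{(L,R):LR^T=\Ms\},\\
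\{\Zs Q:QQ^T=I\}&=\{Y:YY^T=\Ms\}.
\end{aligned}
\end{equation}
These sets are closed, so the infima in \eqref{eq:dQ} and \eqref{eq:dP} are
attained for every $Z$. The same holds for the spectral norm.

We write
\[
F(P)=\|Z-\Zs P\|_F^2+\|Z-\Zs P^{-T}\|_F^2 .
\]
This function is invariant under $P\mapsto P^{-T}$, and the fixed points of that
map are the complex orthogonal matrices. Thus $\dP=\sqrt2\,\dQ$ exactly when some
minimizer of $F$ respects the symmetry.

\section{Definitions and algorithms}
\subsection{Definitions}
\begin{definition}\label{def:stat}
Let $P$ be invertible, $L=\Zs P$ and $R=\Zs P^{-T}$. We call $P$
\emph{stationary} for $Z$ if
\begin{equation}\label{eq:stat}
L^H(Z-L)=(Z-R)^T\bar R .
\end{equation}
The \emph{residual level} of $P$ is
\[
\theta(P)=\sqrt{\|Z-L\|\,\|Z-R\|/\sigma_r}.
\]
For complex orthogonal $Q$ it equals $\|Z-\Zs Q\|/\sqrt{\sigma_r}$.
\end{definition}

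Equation \eqref{eq:stat} is the first-order condition for \eqref{eq:dP} given in
\cite{Li2024}. It follows by differentiating $F(Pe^{t\Xi})$ at $t=0$ for
arbitrary $\Xi$. A minimizer $Q$ of \eqref{eq:dQ} is stationary too. Indeed, put
$Y=\Zs Q$ and differentiate along $Qe^{t\Xi}$ with $\Xi^T=-\Xi$. Then $Y^H(Z-Y)$
is orthogonal to every complex skew-symmetric matrix. It is therefore symmetric,
which is \eqref{eq:stat} with $L=R=Y$.

\begin{definition}\label{def:promise}
Fix $\vartheta>0$. An instance of $\mathsf{Q}(\vartheta)$ consists of a rational
$\epsilon\in(0,1]$ and matrices $Z,\Zs$ with rational real and imaginary parts,
where $\Zs$ has nonzero, mutually orthogonal columns. It is promised that some
minimizer of \eqref{eq:dQ} has residual level at most $\vartheta$. The task is to
compute $\dQ^2$ within $\epsilon$. The problem $\mathsf{P}(\vartheta)$ is defined
in the same way from \eqref{eq:dP}.
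\end{definition}

The condition on the columns says that $\Zs$ is a Takagi factor, up to the order
of its columns. It makes $\sigma_r$ rational.

\subsection{Algorithms}
We treat $S=P^{-T}$ as a separate variable and attach a multiplier to each of the
equivalent equations $PS^T=I$ and $S^TP=I$. For
$\omega=(\Lambda,\Gamma)\in\C^{n\times n}\times\C^{r\times r}$, let
\begin{equation}\label{eq:lag}
\begin{aligned}
\Lag(P,S;\omega)={}&\|Z-\Zs P\|_F^2+\|Z-\Zs S\|_F^2\\
&+\Real\la\Lambda,\Zs(PS^T-I)\Zs^T\ra+\sigma_r\Real\la\Gamma,S^TP-I\ra ,
\end{aligned}
\end{equation}
and let $g(\omega)=\inf_{P,S}\Lag(P,S;\omega)$. The function $g$ is concave, and
\begin{equation}\label{eq:weak}
g(0)\ge0,\qquad g(\omega)\le\dP^2\le F(I).
\end{equation}
Define $\B_\rho=\{\omega:\|\Lambda\|\le\rho,\ \|\Gamma\|\le\rho\}$. Both
$\|\Zs PS^T\Zs^T\|_*$ and $\sigma_r\|S^TP\|_*$ are at most
$\|\Zs P\|_F\|\Zs S\|_F$. For $\omega\in\B_\rho$, the quadratic part of
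\eqref{eq:lag} is therefore at least
\begin{equation}\label{eq:convex}
(1-\rho)\big(\|\Zs P\|_F^2+\|\Zs S\|_F^2\big).
\end{equation}
When $\rho<1$, evaluating $g(\omega)$ thus amounts to solving one nonsingular
linear system. Algorithm~\ref{alg} maximizes $g$ over $\B_\rho$.

\begin{algorithm}[h]
\caption{Alignment with two multipliers}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $Z$, $\Zs$, and rational numbers $\rho\in[1/2,1)$ and
$\epsilon\in(0,1]$.
\State 1. Find $\hat\omega\in\B_\rho$ with
$g(\hat\omega)\ge\max_{\B_\rho}g-\epsilon/2$.
\State 2. Compute the minimizer $(\hat P,\hat S)$ of
$\Lag(\cdot,\cdot;\hat\omega)$.
\State \textbf{Output:} $g(\hat\omega)$ and $\hat P$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational complexity}\label{sec:complexity}
We use the following theorem on the ellipsoid method
\cite[Section~4.3]{Grotschel1988}. Suppose that a convex body has a membership
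oracle, a known inscribed ball and a known enclosing ball. Then a linear function
can be maximized over it to accuracy $\epsilon$ in oracle time polynomial in the
dimension, the encoding length of these data and $\log(1/\epsilon)$. The output
may lie slightly outside the body. Running the method at higher accuracy and
contracting towards the center of the inscribed ball makes it feasible.

By \eqref{eq:convex}, on $\B_\rho$ we have $g\ge-T$, where
$T=2\|Z\|_F^2/(1-\rho)+2\|\Zs\|_F^2$. Consider the convex body
\[
\{(\omega,t):\omega\in\B_\rho,\ -T-2\le t\le g(\omega)\}.
\]
It contains the ball of radius $1/2$ about $(0,-T-1)$, and it lies in the ball of
radius $2n+T+F(I)+2$ about the origin. Membership of a rational point is decided
exactly by two semidefiniteness tests and a linear solve. Maximizing $t$ carries
out Step~1. Hence Algorithm~\ref{alg} runs in time polynomial in the encoding
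length of its input.

\section{Theoretical results and Analysis}
We first explain why the usual multiplier argument is not enough. We then state
the three theorems, present the lemmas behind them, and give the proofs.

\subsection{Theoretical challenges}
A standard way to certify a nearest point is to exhibit a convex Lagrangian. With
the equation $YY^T=\Ms$ alone, this fails arbitrarily close to the set of correct
factors.

\begin{example}\label{ex:mult}
Let $u=(1,-i)^T/\sqrt2$ and $\Pi=uu^H$. Then $\Pi^T=\bar\Pi=I-\Pi$, so
$Y=t\Pi+t^{-1}\bar\Pi$ is complex orthogonal for every $t>0$. Take $\Zs=I$ and
$Z=Y+\delta\,\bar uu^H$ with $\delta>0$. The function
$\|Z-Y\|_F^2+\Real\la\Lambda,YY^T-I\ra$, with $\Lambda$ symmetric, is critical at
$Y$ exactly when $Z-Y=\Lambda\bar Y$. This forces $\Lambda=\delta t\,\bar uu^H$.
The function is convex only if $\|\Lambda\|\le1$, which fails for $t>1/\delta$.
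\end{example}

The second multiplier in \eqref{eq:lag} is effective in the directions where the
first one is large. The task is to divide the residual between the two without
losing any constant. Above the threshold a different argument is needed, because
the minimizers of $F$ need not be complex orthogonal.

\subsection{Main results}
\begin{theorem}[Global comparison]\label{thm:global}
Let $Z,L,R\in\C^{n\times r}$, with $LR^T$ symmetric of any rank. Let $H$ be a
Hermitian matrix with
\[
(Z-L)(Z-L)^H\preceq H,\qquad (Z-R)(Z-R)^H\preceq H .
\]
Then there is $Y\in\C^{n\times r}$ with
\begin{equation}\label{eq:coincide}
YY^T=LR^T,\qquad (Z-Y)(Z-Y)^H\preceq H .
\end{equation}
Consequently, for every $Z$ and $\Zs$,
\begin{gather}
\min_{QQ^T=I}\|Z-\Zs Q\|
=\min_{P\text{ invertible}}\max\{\|Z-\Zs P\|,\|Z-\Zs P^{-T}\|\},
\label{eq:spec}\\
\dQ\le\dP\le\sqrt2\,\dQ .\label{eq:frob}
\end{gather}
Neither universal constant in \eqref{eq:frob} can be improved.
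\end{theorem}

\begin{theorem}[Exactness]\label{thm:exact}
Let $P$ be stationary for $Z$, and let $\theta=\theta(P)$.
\begin{enumerate}
\item Every invertible $P'$ satisfies
\begin{equation}\label{eq:growth}
F(P')\ge F(P)+(1-\theta)
\big(\|\Zs(P'-P)\|_F^2+\|\Zs(P'^{-T}-P^{-T})\|_F^2\big).
\end{equation}
\item If $\theta<1$, then $P$ is complex orthogonal and is the unique minimizer
of both \eqref{eq:dQ} and \eqref{eq:dP}. If $\theta=1$ and $P$ is complex
orthogonal, then it still minimizes both. In particular,
\begin{equation}\label{eq:equal}
\dP=\sqrt2\,\dQ\qquad\text{whenever}\quad
\dQ\le\sqrt{\sigma_r}\quad\text{or}\quad\dP<\sqrt{2\sigma_r}.
\end{equation}
\item If $Q,Q'$ are stationary for $Z,Z'$, with residual levels
$\theta,\theta'<1$, then
\[
\|\Zs Q-\Zs Q'\|_F\le\frac{2}{2-\theta-\theta'}\,\|Z-Z'\|_F .
\]
\item For every $\Ms$, there is a $Z$ with $\dQ=\sqrt{\sigma_r}$ and two optimal
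alignments. For every $\Ms$ and $\delta>0$, there is a $Z$ with
$\dQ\le(1+\delta)\sqrt{\sigma_r}$ and $\dP<\sqrt2\,\dQ$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Complexity threshold]\label{thm:complexity}
\leavevmode
\begin{enumerate}
\item For $\vartheta\le1$, Algorithm~\ref{alg} solves $\mathsf{Q}(\vartheta)$ and
$\mathsf{P}(\vartheta)$ in polynomial time. For fixed $\vartheta<1$ it also
returns $\hat P$ with $\|\Zs(\hat P-Q)\|_F^2=O(\epsilon)$, where $Q$ is the
optimal alignment and the constant depends only on $\vartheta$.
\item For every fixed $\vartheta>1$, both problems are NP-hard. This holds even
when $n=r$, $\Zs=I$ and $\epsilon=r^{-18}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The \emph{reach} of a closed set is the largest radius below which nearest points
are unique \cite{Federer1959}. By Theorem~\ref{thm:exact}, the set
$\{Y:YY^T=\Ms\}$ has reach exactly $\sqrt{\sigma_r}$. The spectral criterion
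covers more than this tube, since it permits residuals whose Frobenius norm is as
large as $\sqrt{r\sigma_r}$. It refers to the residual at a stationary alignment,
not at an arbitrary one.
\end{remark}

\begin{remark}
The induction in the proof of \cite[Theorem~1]{Li2024} keeps the SHGD iterates in
the region $\dP\le1.6\,\varepsilon_0\sqrt{\sigma_r}/\kappa$, where $\kappa\ge1$
is the condition number and $\varepsilon_0$ is small. By
Theorem~\ref{thm:exact}, the optimal alignment is then unique and complex
orthogonal at every step, including the initialization. The two aligned factors
tracked in that induction coincide, and its error bound holds for
$\sqrt2\,\dQ$ with no loss.
\end{remark}

\begin{remark}
Hardness persists when $\Ms$ is Hankel. The $r\times r$ exchange matrix $E$ is
the Hankel lift of a sum of $r$ undamped sinusoids with equispaced frequencies.
The matrix $U=\frac{1+i}2I+\frac{1-i}2E$ is unitary and satisfies $UU^T=E$.
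Replacing $(Z,I)$ by $(UZ,U)$ preserves both distances and all residual levels.
\end{remark}

\subsection{Analytical framework}
For Theorem~\ref{thm:global} we take $Y$ to be a mean of $L$ and $R$ with matrix
weights. The following lemma supplies the weights.

\begin{lemma}[Accretive congruence]\label{lem:accretive}
Let $A,B,C\in\C^{n\times n}$, with $A$ and $B$ symmetric. There are
$G_1,G_2\in\C^{n\times n}$ such that
\[
G_1G_1^H+G_2G_2^H=I,\qquad G_1AG_1^T=G_2BG_2^T,\qquad
G_2CG_1^H\text{ is accretive}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{apd:accretive}.\end{proof}

The second lemma divides the residual between the two multipliers. We state it
for general two-factor problems. Let $M\in\C^{n_1\times n_2}$ have rank $r$, let
$C\in\C^{r\times r}$ be invertible, and put
\[
\mathcal V=\{(L,R)\in\C^{n_1\times r}\times\C^{n_2\times r}:LCR^T=M\}.
\]
This set lies in the linear space $\mathcal E$ of pairs $(L,R)$ whose ranges are
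contained in those of $M$ and $M^T$, respectively. On $\mathcal V$ we also have
$R^TM^\dagger L=C^{-1}$. Given $X_1$ and $X_2$, define
\begin{equation}\label{eq:genlag}
\begin{aligned}
\Lag_C(L,R;\omega)={}&\|X_1-L\|_F^2+\|X_2-R\|_F^2
+\|C\|^{-1}\Real\la\Lambda,LCR^T-M\ra\\
&+\sigma_r(M)\Real\la\Gamma,R^TM^\dagger L-C^{-1}\ra .
\end{aligned}
\end{equation}
For $M=\Ms$, $C=I$, $X_1=X_2=Z$ and $(L,R)=(\Zs P,\Zs S)$, this is
\eqref{eq:lag}.

\begin{lemma}[Multiplier splitting]\label{lem:split}
Let $(L,R)\in\mathcal V$, $N_1=X_1-L$ and $N_2=X_2-R$. Suppose that
\begin{equation}\label{eq:genstat}
(LC)^HN_1=N_2^T\,\overline{RC^T},
\end{equation}
and put $\theta=\sqrt{\|C\|\,\|N_1\|\,\|N_2\|/\sigma_r(M)}$. There are
multipliers with $\|\Lambda\|,\|\Gamma\|\le\theta$ for which $(L,R)$ is a
critical point of $\Lag_C$ on $\mathcal E$. Moreover, every
$(L',R')\in\mathcal V$ satisfies
\begin{equation}\label{eq:gengrowth}
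\|X_1-L'\|_F^2+\|X_2-R'\|_F^2\ge\|N_1\|_F^2+\|N_2\|_F^2
+(1-\theta)\big(\|L'-L\|_F^2+\|R'-R\|_F^2\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{apd:split}.\end{proof}

\begin{remark}\label{rmk:asym}
Every nearest point of $\mathcal V$ satisfies \eqref{eq:genstat}, as one sees by
differentiating along $(LCe^{t\Xi}C^{-1},Re^{-t\Xi^T})$. For real data this is
also true of nearest real points. Hence the nearest point is unique when the
squared distance is below $2\sigma_r(M)/\|C\|$.

Let $M$ be the product of the current factors in an asymmetric method, assumed to
have rank $r$, and let $\Ms$ be the target. The metric of \cite{Ma2021} is the
case $C=I$, so its optimal alignment is unique when
$\mathrm{dist}^2<2\sigma_r(M)$. The metric of \cite{Tong2021} is the case
$C=\Sigma_\star^{-1}$, so its optimal alignment is unique when
$\mathrm{dist}^2<2\sigma_r(M)\sigma_r(\Ms)$.
\end{remark}

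The third lemma encodes a graph in a small matrix. Take a simple graph with $m$
vertices, at least one edge, adjacency matrix $W$ and maximum cut size $\mu$.
Define
\begin{equation}\label{eq:instance}
\begin{gathered}
B=m^{-3}\diag(1,\dots,m),\qquad \tau=m^{-9},\qquad X=2iB+\tau[B,W],\\
c_0=2\|X\|_F^2+2m-4\|B\|_F^2 .
\end{gathered}
\end{equation}
The term $2iB$ leaves one free sign in the alignment for each vertex. The term
$\tau[B,W]$ has no first-order effect on the distance. At second order it rewards
adjacent vertices with opposite signs.

\begin{lemma}[Encoding a cut]\label{lem:cut}
If $m$ exceeds an absolute constant, then
\[
c_0-\tau^2(8\mu+1)\le\dQ^2(X\otimes I_2,I_{2m})\le\dP^2(X,I_m)
\le c_0-\tau^2(8\mu-1).
\]
In both problems, every minimizer has residual level at most $1+O(m^{-2})$, with
an absolute implied constant.
\end{lemma}
\begin{proof}See Appendix~\ref{apd:cut}.\end{proof}

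\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Put $M=LR^T$, $N_1=Z-L$ and $N_2=Z-R$. We may assume that $H\succ N_jN_j^H$ for
$j=1,2$. The general case follows by replacing $H$ with $H+\delta I$ and taking a
convergent subsequence of the resulting bounded matrices $Y$ as $\delta\to0$.

Apply Lemma~\ref{lem:accretive} with
\[
A=LL^T-M,\qquad B=M-RR^T,\qquad C=H-N_2N_1^H .
\]
Set $T=G_1+G_2$ and $N=G_1N_1+G_2N_2$. Expanding gives
\begin{equation}\label{eq:expand}
THT^H-NN^H=\sum_{j=1}^2G_j(H-N_jN_j^H)G_j^H+G_2CG_1^H+G_1C^HG_2^H .
\end{equation}
The sum over $j$ is positive definite because $G_1G_1^H+G_2G_2^H=I$. The last two
terms add up to a positive semidefinite matrix. Thus $THT^H\succ NN^H$, and in
particular $T$ is invertible. Define
\[
Y=T^{-1}(G_1L+G_2R).
\]
Then $Z-Y=T^{-1}N$, so $(Z-Y)(Z-Y)^H\prec H$. Since $LR^T=RL^T=M$, the mixed
terms cancel in
\[
T(YY^T-M)T^T=G_1(LL^T-M)G_1^T-G_2(M-RR^T)G_2^T=0 .
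\]
This proves \eqref{eq:coincide}.

Now let $L=\Zs P$ and $R=\Zs P^{-T}$. By \eqref{eq:fibers}, $Y=\Zs Q$ with $Q$
complex orthogonal. The choice $H=\max_j\|N_j\|^2I$ shows that the left side of
\eqref{eq:spec} is at most the right side. The choice $H=N_1N_1^H+N_2N_2^H$
gives $\dQ\le\dP$ after taking traces. The remaining inequalities follow by
taking $P=Q$. The constant $\sqrt2$ is attained by \eqref{eq:equal}, and
Example~\ref{ex:ratio} shows that the constant $1$ is optimal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
Part 1 is \eqref{eq:gengrowth} with $M=\Ms$, $C=I$ and $X_1=X_2=Z$.

For Part 2, inequality \eqref{eq:growth} shows that $P$ minimizes $F$ when
$\theta\le1$, and uniquely so when $\theta<1$. In the latter case,
$F(P^{-T})=F(P)$ forces $P=P^{-T}$. A complex orthogonal minimizer of $F$ also
minimizes \eqref{eq:dQ}, and then $\dP^2=2\,\dQ^2$.

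If $\dQ\le\sqrt{\sigma_r}$, a minimizer of \eqref{eq:dQ} is stationary and has
$\theta\le1$. If $\dP<\sqrt{2\sigma_r}$, a minimizer of \eqref{eq:dP} is
stationary and has $\theta^2\le\dP^2/(2\sigma_r)<1$. This proves
\eqref{eq:equal}.

For Part 3, both $Q$ and $Q'$ are complex orthogonal by Part 2. Put $Y=\Zs Q$ and
$Y'=\Zs Q'$. By \eqref{eq:growth},
\begin{align*}
\|Z-Y'\|_F^2-\|Z-Y\|_F^2&\ge(1-\theta)\|Y-Y'\|_F^2,\\
\|Z'-Y\|_F^2-\|Z'-Y'\|_F^2&\ge(1-\theta')\|Y-Y'\|_F^2 .
\end{align*}
The left sides add up to $2\Real\la Z-Z',Y-Y'\ra$, and the Cauchy--Schwarz
inequality gives the claim.

Part 4 is established by Examples~\ref{ex:unique} and~\ref{ex:break}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}
\begin{proof}
Let $\vartheta\le1$. Either promise provides a stationary $P$ with
$\theta(P)\le\vartheta$. Lemma~\ref{lem:split} gives
$\omega_\star\in\B_\vartheta$ such that $(P,P^{-T})$ is a critical point of
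\eqref{eq:lag}. By \eqref{eq:convex} this Lagrangian is convex, so
$g(\omega_\star)=F(P)$. Together with \eqref{eq:weak}, this yields
\[
g(\omega_\star)=F(P)=\dP^2 .
\]
Under the promise of $\mathsf{Q}(\vartheta)$, we also have $F(P)=2\,\dQ^2$.

Choose $\rho=1-\epsilon/(2F(I)+2)$. Then $\rho\,\omega_\star\in\B_\rho$, and
concavity and \eqref{eq:weak} give
\[
g(\rho\,\omega_\star)\ge\rho\,\dP^2\ge\dP^2-\epsilon/2 .
\]
Hence $\dP^2-\epsilon\le g(\hat\omega)\le\dP^2$. The running time is polynomial
by Section~\ref{sec:complexity}.

If $\vartheta<1$, then $P$ is the unique optimal alignment $Q$. In this case we
instead fix a rational $\rho\in[\max\{\vartheta,1/2\},1)$, so that
$\omega_\star\in\B_\rho$. By \eqref{eq:convex},
\[
(1-\rho)\|\Zs(\hat P-Q)\|_F^2\le\Lag(Q,Q;\hat\omega)-g(\hat\omega)
=\dP^2-g(\hat\omega)\le\epsilon/2 .
\]

Now let $\vartheta>1$. Computing the maximum cut of a simple unweighted graph is
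NP-hard \cite{Garey1976}. Add isolated vertices until Lemma~\ref{lem:cut} applies
and its bound on the residual level is at most $\vartheta$. The data in
\eqref{eq:instance} are rational and have polynomial encoding length. They give
an instance of $\mathsf{P}(\vartheta)$ with $r=m$ and an instance of
$\mathsf{Q}(\vartheta)$ with $r=2m$. In both cases $r^{-18}\le\tau^2$. An answer
$d$ of that accuracy satisfies
\[
\Big|\frac{c_0-d}{8\tau^2}-\mu\Big|\le\frac14 ,
\]
so rounding recovers $\mu$.
\end{proof}

\section{Exact Examples}
One family shows that the constants in Theorems~\ref{thm:global}
and~\ref{thm:exact} are optimal. Let $D_x=\diag(1,\dots,1,x)$ for real $x$, and
let $Z=\Zs D_x$.

\begin{example}[Loss of uniqueness]\label{ex:unique}
For $x=0$, both $I$ and $D_{-1}$ are stationary with residual level $1$. By
Part~2 of Theorem~\ref{thm:exact}, both are optimal and $\dQ=\sqrt{\sigma_r}$.
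\end{example}

\begin{example}[Loss of exactness]\label{ex:break}
Let $x>2$, and choose $p>1$ with $p+p^{-1}=x$. Then $D_p$ is stationary with
residual level $1$, so \eqref{eq:growth} gives
\begin{equation}\label{eq:exP}
\dP^2=(p^2+p^{-2})\sigma_r=(x^2-2)\sigma_r .
\end{equation}
Suppose also that $x\le3$. Let $Q$ be complex orthogonal with $Q_{rr}=1+\zeta$.
The squares of the other entries in its last row sum to $-\zeta(2+\zeta)$, and so
do those in its last column. Therefore
\[
\sigma_r^{-1}\|Z-\Zs Q\|_F^2\ge\|D_x-Q\|_F^2
\ge(x-1)^2-2(x-1)\Real\zeta+2|\zeta|\,|2+\zeta|\ge(x-1)^2 .
\]
The last step is clear if $\Real\zeta\le0$, and otherwise follows from
$|2+\zeta|\ge2\ge x-1$. Equality holds at $Q=I$. Thus
\[
\dQ=(x-1)\sqrt{\sigma_r},\qquad 2\,\dQ^2-\dP^2=(x-2)^2\sigma_r>0 .
\]
As $x$ decreases to $2$, the distance $\dQ$ decreases to $\sqrt{\sigma_r}$.
\end{example}

\begin{example}[Largest loss]\label{ex:ratio}
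For $r=1$ the only complex orthogonal matrices are $\pm1$, so
$\dQ=(x-1)\sqrt{\sigma_r}$ for all $x>2$. By \eqref{eq:exP},
$\dP/\dQ\to1$ as $x\to\infty$.
\end{example}

\section{Conclusions}
Relaxing complex orthogonal alignment to invertible alignment costs nothing in
the spectral norm, and at most a factor $\sqrt2$ in the Frobenius norm. While the
optimal complex orthogonal residual has spectral norm at most
$\sigma_r(\Ms)^{1/2}$, the Frobenius relaxation is also exact and can be solved
in polynomial time. Beyond that bound both problems are NP-hard, so neither has
an efficiently computable closed form unless $\mathrm{P}=\mathrm{NP}$. Our
hardness result concerns inverse-polynomial additive error. It leaves open
whether $\dQ$ can be approximated in polynomial time within a constant factor
independent of the condition number of $\Ms$.

\appendices

\section{Proof of Lemma~\ref{lem:accretive}}\label{apd:accretive}
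The pairs with $G_1G_1^H+G_2G_2^H=I$ form a compact set, and the other two
conditions are closed. It therefore suffices to treat a dense set of triples
$(A,B,C)$. Those two conditions are also preserved when $G_1$ and $G_2$ are
multiplied on the left by the same invertible matrix. We may thus seek a solution
with $G_1=I$ and normalize it afterwards.

After a small perturbation, $B$ and $C$ are invertible. Put
$\tilde B=C^{-1}BC^{-T}$. Takagi's factorization gives $\tilde B=\Psi\Psi^T$ with
$\Psi$ invertible. Then $V_0=\Psi^{-H}$ satisfies $V_0^H\tilde B\bar V_0=I$.

After a small symmetric perturbation of $A$, the symmetric matrix
$A_0=V_0^{-1}AV_0^{-T}$ has distinct eigenvalues. Its eigenvectors $o_j$ satisfy
$o_j^To_k=0$ for $j\ne k$. They form a basis, so $o_j^To_j\ne0$. Rescaling them,
we obtain
\[
A_0=O\,\diag(\lambda_j^2)\,O^T,\qquad O^TO=I,
\]
where we choose the square roots with $\Real\lambda_j\ge0$. The matrix $V=V_0O$
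satisfies
\[
V^H\tilde B\bar V=O^H\bar O=I,\qquad A=V\diag(\lambda_j^2)V^T .
\]
Let $G=V\diag(\lambda_j)V^H$. Then
$G+G^H=2V\diag(\Real\lambda_j)V^H\succeq0$, and
\[
G\tilde BG^T=V\diag(\lambda_j)\,(V^H\tilde B\bar V)\,\diag(\lambda_j)V^T=A .
\]
The pair $G_1=I$, $G_2=GC^{-1}$ has the two required properties.\qed

\section{Proof of Lemma~\ref{lem:split}}\label{apd:split}
Write $c=\|C\|$, $\sigma=\sigma_r(M)$, $A=LC$ and $B=RC^T$. Then $M=AR^T=LB^T$.
Take thin singular value decompositions
\[
A=U_1\alpha V_1^H,\qquad \bar B=U_2\beta V_2^H,
\]
where $\alpha=\diag(a_j)$ and $\beta=\diag(b_k)$ are positive definite.

\textbf{Step 1: expressing the residual in these bases.}
Condition \eqref{eq:genstat} reads
$\alpha(U_1^HN_1V_2)=(V_1^HN_2^TU_2)\beta$. Hence there is a matrix $K$ with
\[
K\beta=U_1^HN_1V_2,\qquad \alpha K=V_1^HN_2^TU_2 .
\]
Put $G=\alpha^{1/2}K\beta^{1/2}$. The matrix $G^HG$ is similar to
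$(\alpha K)^H(K\beta)$. Comparing its spectral radius with the norm of this
product gives
\begin{equation}\label{eq:G}
\|G\|^2\le\|\alpha K\|\,\|K\beta\|\le\|N_1\|\,\|N_2\| .
\end{equation}

\textbf{Step 2: choosing the multipliers.}
For a direction $(\Delta_1,\Delta_2)\in\mathcal E$, set
\[
D=U_1^H\Delta_1V_2\,\beta+\alpha\,V_1^H\Delta_2^TU_2 .
\]
Membership in $\mathcal E$ means that $\Delta_1=U_1U_1^H\Delta_1$ and
$\Delta_2^T=\Delta_2^TU_2U_2^H$. Consequently
\[
\la N_1,\Delta_1\ra+\la N_2,\Delta_2\ra=\la K,D\ra .
\]
The derivative of $LCR^T$ in this direction is
$\Delta_1B^T+A\Delta_2^T=U_1DU_2^H$. Since $R^TM^\dagger=A^\dagger$ and
$M^\dagger L=(B^T)^\dagger$, the derivative of $R^TM^\dagger L$ is
\[
A^\dagger\Delta_1+\Delta_2^T(B^T)^\dagger=V_1\alpha^{-1}D\beta^{-1}V_2^H .
\]
Take $\Lambda=U_1\Theta U_2^H$ and $\Gamma=V_1\Theta V_2^H$, with the same matrix
$\Theta$. The derivative of \eqref{eq:genlag} is then
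\[
\Real\big\la-2K+c^{-1}\Theta+\sigma\alpha^{-1}\Theta\beta^{-1},\,D\big\ra .
\]
It vanishes in every direction if we set
\begin{equation}\label{eq:Theta}
\Theta_{jk}=\frac{2c\,a_jb_k}{a_jb_k+c\sigma}\,K_{jk}
=\sqrt{\frac c\sigma}\;\frac{2\sqrt{a_jd_k}}{a_j+d_k}\;G_{jk},
\qquad d_k=\frac{c\sigma}{b_k}.
\end{equation}

\textbf{Step 3: bounding their norms.}
For $s\ge0$, define $\Phi(s)=\diag(\sqrt{2a_j}\,e^{-a_js})$ and
$\Psi(s)=\diag(\sqrt{2d_k}\,e^{-d_ks})$. Equation \eqref{eq:Theta} says that
\[
\Theta=\sqrt{c/\sigma}\int_0^\infty\Phi(s)G\Psi(s)\,ds .
\]
For unit vectors $x$ and $y$, both $\int_0^\infty\|\Phi(s)x\|_2^2\,ds$ and
$\int_0^\infty\|\Psi(s)y\|_2^2\,ds$ equal $1$. The Cauchy--Schwarz inequality
gives $|x^H\Theta y|\le\sqrt{c/\sigma}\,\|G\|$. By \eqref{eq:G},
\[
\|\Lambda\|=\|\Gamma\|=\|\Theta\|\le\theta .
\]

\textbf{Step 4: quadratic growth.}
Let $(L',R')=(L+\Delta_1,R+\Delta_2)\in\mathcal V$. The function $\Lag_C$ is
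quadratic and is critical at $(L,R)$ on $\mathcal E$. Therefore
\begin{align*}
\Lag_C(L',R';\omega)-\Lag_C(L,R;\omega)
&=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2
+c^{-1}\Real\la\Lambda,\Delta_1C\Delta_2^T\ra
+\sigma\Real\la\Gamma,\Delta_2^TM^\dagger\Delta_1\ra\\
&\ge\|\Delta_1\|_F^2+\|\Delta_2\|_F^2-2\theta\|\Delta_1\|_F\|\Delta_2\|_F\\
&\ge(1-\theta)\big(\|\Delta_1\|_F^2+\|\Delta_2\|_F^2\big).
\end{align*}
Both multiplier terms of \eqref{eq:genlag} vanish on $\mathcal V$, so this is
\eqref{eq:gengrowth}.\qed

\section{Proof of Lemma~\ref{lem:cut}}\label{apd:cut}
Write $b_j=jm^{-3}$ and $A=[B,W]$. A hat denotes the Kronecker product with
$I_2$, so that $\hat X=X\otimes I_2$. All implied constants are absolute. We use
the bounds
\[
\|W\|_F\le m,\qquad \|B\|=m^{-2},\qquad \|A\|_F\le1,\qquad \|X\|=O(m^{-2}).
\]
In this appendix $F(P)=\|X-P\|_F^2+\|X-P^{-T}\|_F^2$.

\textbf{Step 1: comparing the two instances.}
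With $\Pi$ as in Example~\ref{ex:mult} and $P$ invertible, set
\[
Q_P=P\otimes\Pi+P^{-T}\otimes\bar\Pi .
\]
Since $\Pi^T=\bar\Pi=I-\Pi$, we have $Q_PQ_P^T=I$. The matrix $\hat X-Q_P$ is
unitarily similar to the direct sum of $X-P$ and $X-P^{-T}$. Hence
\begin{equation}\label{eq:embed}
\|\hat X-Q_P\|_F^2=F(P),\qquad
\|\hat X-Q_P\|=\max\{\|X-P\|,\|X-P^{-T}\|\}.
\end{equation}
This gives the middle inequality of the lemma.

\textbf{Step 2: the upper bound.}
Let $T$ be Hermitian and invertible. Then
$\|X-(iT)^{-T}\|_F=\|\bar X-iT^{-1}\|_F$ and
$\|T\|_F^2+\|T^{-1}\|_F^2=\|T-T^{-1}\|_F^2+2m$. Expanding the squares gives
\begin{equation}\label{eq:FT}
F(iT)=c_0+\|T-T^{-1}-2B\|_F^2-2\tau\Real\la A,i(T+T^{-1})\ra .
\end{equation}
Let $s\in\{\pm1\}^m$ describe a maximum cut. Put $\gamma_j=s_j\sqrt{1+b_j^2}$ and
$G=\diag(\gamma_j)$, so that $(G+B)(G-B)=I$. Each cut edge occurs twice in the
following sum, and therefore
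\[
\phi:=\sum_{j,k}W_{jk}(\gamma_j-\gamma_k)^2\ge8\mu .
\]
Define a real symmetric matrix $K$ with zero diagonal by
\[
K_{jk}=\frac{W_{jk}}2\cdot\frac{\gamma_j-\gamma_k}{b_j-b_k}\qquad(j\ne k).
\]
Direct calculation, with $\|G\|\le2$, gives
\[
\|[K,B]\|_F^2=\phi/4,\qquad \la A,[K,G]\ra=-\phi/2,\qquad \|K\|_F\le2m^4 .
\]
Take the unitary matrix $U=e^{i\tau K}$ and set $T=U(G+B)U^H$. Then
$T^{-1}=U(G-B)U^H$, and \eqref{eq:FT} becomes
\[
F(iT)=c_0+4\|UBU^H-B\|_F^2-4\tau\Real\la A,iUGU^H\ra .
\]
Taylor's formula along $e^{itK}$ gives $\|UBU^H-B\|_F\le\tau\|[K,B]\|_F$ and
\[
\|UGU^H-G-i\tau[K,G]\|_F\le\tfrac12\tau^2\|[K,[K,G]]\|_F\le16\tau^2m^8 .
\]
As $A$ and $G$ are real, $\Real\la A,iG\ra=0$. For $m\ge64$ we conclude that
\begin{equation}\label{eq:upper}
\dP^2(X,I_m)\le c_0+\tau^2\phi-2\tau^2\phi+64\tau^3m^8
\le c_0-\tau^2(8\mu-1)<c_0 .
\end{equation}

\textbf{Step 3: an identity on the complex orthogonal group.}
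Let $Q=C+iS$ be complex orthogonal of order $2m$, with $C$ and $S$ real, and put
$D=S-\hat B$. From $QQ^T=Q^TQ=I$ we obtain
\begin{equation}\label{eq:CS}
CC^T=I+SS^T,\qquad CS^T+SC^T=0,\qquad S^TC+C^TS=0 .
\end{equation}
The first equation gives $\|Q\|_F^2=2m+2\|S\|_F^2$, and hence
\[
\|\hat X-Q\|_F^2=c_0+2\|D\|_F^2-2\tau\la\hat A,C\ra .
\]
The symmetric matrix $\hat W$ is orthogonal to the skew-symmetric matrices $CS^T$
and $S^TC$. Substituting $\hat B=S^T-D^T$, we find
\[
\la\hat A,C\ra=\la\hat W,\hat BC-C\hat B\ra=\la\hat W,CD^T-D^TC\ra
=\la[\hat W,C],D\ra .
\]
Consequently
\begin{equation}\label{eq:identity}
\|\hat X-Q\|_F^2=c_0+2\|D\|_F^2-2\tau\la[\hat W,C],D\ra
\ge c_0-\frac{\tau^2}2\|[\hat W,C]\|_F^2 .
\end{equation}

\textbf{Step 4: the residual level.}
Suppose that $\|\hat X-Q\|_F^2\le c_0$. The equality in \eqref{eq:identity}
gives
\[
\|D\|_F\le\tau\|[\hat W,C]\|_F\le3m\tau\|C\| .
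\]
By \eqref{eq:CS} we have $\|C\|^2=1+\|S\|^2$, so $\|C\|\le1+m^{-2}+\|D\|_F$.
Combining these bounds yields
\begin{equation}\label{eq:apriori}
\|D\|_F=O(m^{-8}),\qquad \|S\|=O(m^{-2}),\qquad \|C\|^2=1+O(m^{-4}).
\end{equation}
In particular, $\|\hat X-Q\|\le\|X\|+\|C\|+\|S\|\le1+O(m^{-2})$.

By \eqref{eq:embed} and \eqref{eq:upper}, this applies to every minimizer $Q$,
and to $Q_P$ for every minimizer $P$ of $F$. Since $\sigma_r=1$ in both
instances, the assertion about residual levels follows.

\textbf{Step 5: the lower bound.}
Let $Q$ be a minimizer. By \eqref{eq:CS} and \eqref{eq:apriori}, the matrices
\[
E=C\hat B+\hat BC^T=-(CD^T+DC^T),\qquad
E'=\hat BC+C^T\hat B=-(D^TC+C^TD)
\]
have Frobenius norm $O(m^{-8})$. In terms of $2\times2$ blocks,
\[
(b_k^2-b_j^2)C_{jk}=b_kE_{jk}-b_jE'_{jk},\qquad
b_j(C_{jj}+C_{jj}^T)=E_{jj}.
\]
We have $b_j\ge m^{-3}$, and $|b_j-b_k|\ge m^{-3}$ for $j\ne k$. These equations
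therefore bound the off-diagonal blocks of $C$ and the symmetric parts of its
diagonal blocks.

Write the skew-symmetric part of $C_{jj}$ as $x_jJ$, where
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then
$|x_j|\le\|C\|$ and
\[
\|C-\diag(x_j)\otimes J\|_F\le m^3\big(\|E\|_F+\|E'\|_F\big)=O(m^{-5}).
\]
A convex function on a cube attains its maximum at a vertex, so
\[
\|[\hat W,\diag(x_j)\otimes J]\|_F^2=2\sum_{j,k}W_{jk}(x_j-x_k)^2
\le16\|C\|^2\mu .
\]
Using $\|\hat W\|\le m$, $\mu\le m^2$ and \eqref{eq:apriori}, we obtain
\[
\|[\hat W,C]\|_F^2\le\big(4\|C\|\sqrt\mu+O(m^{-4})\big)^2=16\mu+O(m^{-2}).
\]
Inserting this into \eqref{eq:identity} gives
$\dQ^2(\hat X,I_{2m})\ge c_0-\tau^2(8\mu+1)$ for all sufficiently large $m$.\qed

\begin{thebibliography}{99}

\bibitem{Li2024}
J.~Li, W.~Cui, and X.~Zhang, ``Projected gradient descent for spectral compressed
sensing via symmetric Hankel factorization,'' \emph{arXiv:2403.09031}, 2024.

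\bibitem{Chen2014}
Y.~Chen and Y.~Chi, ``Robust spectral compressed sensing via structured matrix
completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp.~6576--6601,
2014.

\bibitem{Cai2018}
J.-F. Cai, T.~Wang, and K.~Wei, ``Spectral compressed sensing via projected
gradient descent,'' \emph{SIAM J. Optim.}, vol.~28, no.~3, pp.~2625--2653, 2018.

\bibitem{Schonemann1966}
P.~H. Sch\"onemann, ``A generalized solution of the orthogonal Procrustes
problem,'' \emph{Psychometrika}, vol.~31, pp.~1--10, 1966.

\bibitem{Ma2021}
C.~Ma, Y.~Li, and Y.~Chi, ``Beyond Procrustes: Balancing-free gradient descent
for asymmetric low-rank matrix sensing,'' \emph{IEEE Trans. Signal Process.},
vol.~69, pp.~867--877, 2021.

\bibitem{Tong2021}
T.~Tong, C.~Ma, and Y.~Chi, ``Accelerating ill-conditioned low-rank matrix
estimation via scaled gradient descent,'' \emph{J. Mach. Learn. Res.}, vol.~22,
2021; \emph{arXiv:2005.08898}.

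\bibitem{HTGD2026}
``Fast and provable spectral super-resolution via low-rank Hankel--Toeplitz
matrix factorization,'' \emph{arXiv:2612.39089}, 2026.

\bibitem{Baaijens2015}
J.~A. Baaijens and J.~Draisma, ``Euclidean distance degrees of real algebraic
groups,'' \emph{Linear Algebra Appl.}, vol.~467, 2015; \emph{arXiv:1405.0422}.

\bibitem{Cifuentes2022}
D.~Cifuentes, S.~Agarwal, P.~A. Parrilo, and R.~R. Thomas, ``On the local
stability of semidefinite relaxations,'' \emph{Math. Program.}, vol.~193, 2022;
\emph{arXiv:1710.04287}.

\bibitem{Shu2026}
K.~Shu, ``The unbalanced Procrustes problem is NP-hard,''
\emph{arXiv:2612.01913}, 2026.

\bibitem{Anstreicher2000}
K.~Anstreicher and H.~Wolkowicz, ``On Lagrangian relaxation of quadratic matrix
constraints,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~22, no.~1, pp.~41--55,
2000.

\bibitem{Bhatia1993}
R.~Bhatia and C.~Davis, ``More matrix forms of the arithmetic-geometric mean
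inequality,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~14, no.~1, pp.~132--136,
1993.

\bibitem{Rahman2002}
Q.~I. Rahman and G.~Schmeisser, \emph{Analytic Theory of Polynomials}. Oxford
University Press, 2002.

\bibitem{Bernhardsson1998}
B.~Bernhardsson, A.~Rantzer, and L.~Qiu, ``Real perturbation values and real
quadratic forms in a complex vector space,'' \emph{Linear Algebra Appl.},
vol.~270, pp.~131--154, 1998.

\bibitem{Horn2012}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2012.

\bibitem{Grotschel1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and
Combinatorial Optimization}. Springer, 1988.

\bibitem{Federer1959}
H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~93,
pp.~418--491, 1959.

\bibitem{Garey1976}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete
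graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, no.~3, pp.~237--267,
1976.

\end{thebibliography}
\end{document}
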